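# A Cube-Root Law for Constant Regularization Factors in the Generalized Primal-Dual Correction Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Saddle-point problems (SPPs) with a nonlinear coupling operator include the Lagrangian forms of convex programs with nonlinear constraints. The generalized primal-dual correction method (GPD-CM) of Wang and Gong aims to solve them at the rate $O(1/t)$ with regularization factors $r,s$ whose product is close to $3L^2/4$, where $L$ bounds the Jacobian. This paper determines how small constant factors can be, for convex problems on compact sets and a fixed method parameter $\alpha\in(0,1)$. Let $H$ be the Lipschitz constant of the Jacobian, and let $R_w$ bound the multipliers. Provided that $rs$ exceeds a fixed multiple of $L^2$, the condition $r^2s\gtrsim L^2HR_w$ is necessary and sufficient, up to constants, for convergence on all such problems. Above this threshold, the ergodic gap is $O(\log t/t)$. Below it, the worst-case gap stalls at the exact order $L^4R_w^2/(r^2s)$. With no bound on $H$, the best constant factors satisfying $rs\ge 3L^2/4$ give a worst-case gap of exact order $t^{-3/4}$ after $t$ iterations. The lower bounds also cover the dynamic rule proposed with the method.

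**Keywords:** Saddle-point problem, prediction-correction method, nonlinear coupling, lower bound, convergence rate.

## 1. INTRODUCTION

Convex programs with nonlinear constraints, such as those of model predictive control and robust design, are often solved through a saddle-point problem (SPP) of the form

$$
\min_{v\in\mathcal V}\max_{w\in\mathcal W}\ \mathcal L(v,w):=f(v)+\langle w,\Phi(v)\rangle-g(w), \tag{1}
$$

where $f$, $g$ and the components of $\Phi$ are convex, and $\mathcal W\subseteq\mathbb R^m_+$. In [1], Wang and Gong proposed the generalized primal-dual correction method (GPD-CM) for (1). Given $\alpha\in[0,1]$ and regularization factors $r,s>0$, it computes

$$
\begin{aligned}
\tilde v^k&=\arg\min_{v\in\mathcal V}\Big\{\mathcal L(v,w^k)+\tfrac r2\|v-v^k\|^2\Big\},\\
\tilde w^k&=\arg\max_{w\in\mathcal W}\Big\{\mathcal L(\tilde v^k,w)+\alpha\langle w,\nabla\Phi(\tilde v^k)(\tilde v^k-v^k)\rangle-\tfrac s2\|w-w^k\|^2\Big\},\\
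v^{k+1}&=\tilde v^k-\tfrac{1-\alpha}{r}\nabla\Phi(\tilde v^k)^T(\tilde w^k-w^k),\qquad w^{k+1}=\tilde w^k.
\end{aligned}\tag{2}
$$

Write $\beta=\alpha(1-\alpha)$. In [1], the factors are updated by the rule

$$
r_k=\frac{\|\nabla\Phi(v^k)\|}{\mu},\qquad s_k=\frac{1-\beta}{\sigma r_k}\|\nabla\Phi(\tilde v^k)\|^2,\qquad \mu>0,\quad 0<\sigma<1. \tag{3}
$$

The choice $\alpha=1/2$ is favored because it gives the smallest constant, $1-\beta=3/4$.

This constant comes from the linear case. In [2], the authors added a correction step to the Chambolle–Pock method [3] and proved an $O(1/t)$ rate under $rs>(1-\beta)\|\nabla\Phi\|^2$. For nonlinear operators, local convergence of a related method was proved in [4]. In [5] and [6], global $O(1/t)$ rates were obtained for methods that extrapolate the values of $\Phi$. The recent methods of [7] and [8] reach this rate with convex combination steps.

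These results do not cover (2) with nonlinear $\Phi$, because its natural metric changes with the Jacobian. The rate proof in [1] needs this metric to decrease. The schedule constructed for that purpose in [1, Lemma 5] starts from factors proportional to $t$, so the resulting bound does not tend to zero. It is therefore natural to ask which factors make the GPD-CM converge, and at what rate.

We answer these questions for constant factors and compact $\mathcal V,\mathcal W$. Let $L$ bound $\nabla\Phi$, let $H$ be its Lipschitz constant, and let $R_w$ bound $\mathcal W$. For fixed $\alpha\in(0,1)$, our contributions are the following.

1. If $rs\gtrsim L^2$ and $r^2s\gtrsim L^2HR_w$, the iterates approach the solution set and the ergodic gap is $O(\log t/t)$. The second condition is sharp up to a constant. Equal factors must therefore grow like the **cube root** of the curvature $HR_w$.
2. If $rs\gtrsim L^2$ but $r^2s$ is below a small multiple of $L^2HR_w$, the worst-case limiting gap has exact order $L^4R_w^2/(r^2s)$. An explicit periodic orbit attains this order.
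3. We find the best worst-case ergodic gap over all factors with $rs\ge3L^2/4$, up to a factor $(\log t)^{1/3}$. When $H$ is unrestricted, its exact order is $t^{-3/4}$.

The lower bounds hold for every way of averaging the predictors, and also for the rule (3). They concern the GPD-CM and not the complexity of (1).

Several ingredients are borrowed. The telescoping in Lemma 3 follows the pattern of [3, 6, 9]. Lemma 4 compares optimality conditions at different iterations, as in [2, Lemma 5.1], and its weighting of all time lags is a Zames–Falb multiplier [10]. Lemma 2 is a discrete, weighted form of an inequality of Lions and Villani [11] for square roots of nonnegative functions.

Section 2 gives the preliminaries, and Section 3 proves the upper bounds. Section 4 constructs the matching examples, and Section 5 concludes.

## 2. PRELIMINARIES

Norms are Euclidean or spectral. Inequalities, squares and quotients of vectors are taken componentwise, with $0/0=0$. In Sections 2–4, the letters $c,C$ and the notation $O(\cdot)$ involve only absolute positive constants, which may change from line to line.

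**Assumption 1.** The sets $\mathcal V\subset\mathbb R^n$ and $\mathcal W\subset\mathbb R^m_+$ are compact and convex, and lie in the balls of radii $R_v$ and $R_w$ about the origin. The functions $f,g$ are finite, convex and lower semicontinuous on these sets, and $(v^0,w^0)\in\mathcal V\times\mathcal W$. The map $\Phi$ is continuously differentiable with convex components, and

$$
\|\nabla\Phi(v)\|\le L,\qquad \|\nabla\Phi(v)-\nabla\Phi(v')\|\le H\|v-v'\|,\qquad v,v'\in\mathbb R^n .
$$

The value $H=\infty$ means that the last condition is dropped.

Let $\mathcal P(L,H,R_v,R_w)$ be the class of these instances, in all dimensions. Each has a saddle point. We extend $f,g$ by $+\infty$ and set

$$
\operatorname{Gap}(\bar v,\bar w)=\max_{\mathcal V\times\mathcal W}\{\mathcal L(\bar v,w)-\mathcal L(v,\bar w)\},\qquad
\bar\eta_t=\frac1t\sum_{k=0}^{t-1}(\tilde v^k,\tilde w^k),\qquad \Lambda=rR_v^2+sR_w^2 .
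$$

The substitution $x=\sqrt r\,v$, $y=\sqrt s\,w$, with $\Phi$ replaced by $\Phi(x/\sqrt r)/\sqrt s$, preserves the gap and reduces (2) to $r=s=1$. Unless stated otherwise, proofs use these variables. The constants $L,H,R_w$ become $\ell,h,R$, where

$$
\ell=\frac{L}{\sqrt{rs}},\qquad h=\frac{H}{r\sqrt s},\qquad R=\sqrt s\,R_w,\qquad\text{and we put}\quad \varepsilon^2=\ell^2hR=\frac{L^2HR_w}{r^2s}. \tag{4}
$$

Write $\Delta a_k=a_k-a_{k-1}$. For $k\ge1$, let $(x_k,y_k)$ be the scaled predictor $(\tilde v^{k-1},\tilde w^{k-1})$, and let $(x_0,y_0)$ be the scaled initial point. Put

$$
u_k=\Phi(x_k),\qquad J_k=\nabla\Phi(x_k),\qquad e_0=0,\qquad e_k=J_k^T\Delta y_k\quad(k\ge1).
$$

The scaled $v^k$ equals $x_k-(1-\alpha)e_k$. Hence (2) is equivalent to the following inclusions for $k\ge1$:

$$
p_k:=-\Delta x_k-J_k^Ty_{k-1}-(1-\alpha)e_{k-1}\in\partial f(x_k), \tag{5}
$$

$$
q_k:=-\Delta y_k+u_k+\alpha J_k\Delta x_k+\beta J_ke_{k-1}\in\partial g(y_k). \tag{6}
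$$

By convexity, the vectors

$$
A_k=\Delta u_k-J_{k-1}\Delta x_k,\qquad B_k=J_k\Delta x_k-\Delta u_k,\qquad D_k=A_k+B_k=(\Delta J_k)\Delta x_k
$$

are nonnegative. For $k\ge2$, monotonicity of $\partial f$ gives

$$
0\ge-\langle\Delta p_k,\Delta x_k\rangle=\langle\Delta^2x_k,\Delta x_k\rangle+\langle y_{k-1},D_k\rangle+\langle e_{k-1}+(1-\alpha)\Delta e_{k-1},\Delta x_k\rangle. \tag{7}
$$

Finally, let $S_t=\sum_{k=1}^t(\|\Delta x_k\|^2+\|\Delta y_k\|^2)$.

**Lemma 1.** *Let $h<\infty$, $E=\nabla\Phi(x)-\nabla\Phi(x')$ and $y\ge0$. Let $\zeta\in\mathbb R^m$ vanish wherever $y$ does. Then*

$$
\|E^T\zeta\|^2\le h\,\|\zeta^2/y\|\,\langle y,E(x-x')\rangle, \tag{8}
$$

$$
\|E^Ty\|^2\le2h\|y\|\,\langle y,\Phi(x)-\Phi(x')-\nabla\Phi(x')(x-x')\rangle. \tag{9}
$$

*Proof.* Inequality (9) is the standard inequality [12, Theorem 2.1.5] for the convex function $\langle y,\Phi\rangle$, whose gradient is $h\|y\|$-Lipschitz.

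For (8), we may assume $\Phi\in C^2$, since mollification preserves convexity and $h$. Let $G_i\succeq0$ be the average Hessian of the $i$-th component on the segment $[x',x]$. Fix a unit vector $b$ and put $h_i=b^TG_ib$. Then $\|(h_i)_i\|\le h$ and $[E(x-x')]_i=(x-x')^TG_i(x-x')$. The Cauchy–Schwarz inequality gives

$$
\langle b,E^T\zeta\rangle\le\sum_i|\zeta_i|\sqrt{h_i[E(x-x')]_i}\le\Big(\sum_i\frac{h_i\zeta_i^2}{y_i}\Big)^{1/2}\langle y,E(x-x')\rangle^{1/2}.
$$

The last sum is at most $h\|\zeta^2/y\|$, which proves (8). ∎

**Lemma 2.** *Let $(Y_k)_{k\in\mathbb Z}\subset\mathbb R^m_+$ satisfy $Y_{k\pm1}\le\frac32Y_k$, and put $F_k=\|(\Delta Y_k)^2/Y_k\|$. If $\chi_k\ge0$ is finitely supported and $|\Delta\chi_k|\le1$, then*

$$
\sum_k\chi_kF_k^2\le C\sum_k\chi_k\|\Delta^2Y_k\|^2+C\sum_k\|\Delta Y_k\|^2 .
$$

The proof is given in Appendix A.

## 3. CONVERGENCE OF THE GENERALIZED PRIMAL-DUAL CORRECTION METHOD

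We first isolate the one term that can prevent convergence and bound it using only $L$. We then show that a Lipschitz Jacobian controls this term under the cube-root condition. Throughout this section, Assumption 1 holds and $\alpha\in[0,1]$.

### 3.1. Bounded Jacobian

**Lemma 3.** *If $\ell\le1/12$, then for all feasible $(x,y)$ and all $t\ge1$,*

$$
\sum_{k=1}^t[\mathcal L(x_k,y)-\mathcal L(x,y_k)]+\frac14S_t\le C\Lambda+\beta\mathcal R_t,\qquad
\mathcal R_t:=\sum_{k=2}^t\langle J_k^T(y_k-y),e_{k-1}\rangle. \tag{10}
$$

*Proof.* Put $\hat x_k=x_k-x$, $\hat y_k=y_k-y$ and $\hat u_k=u_k-\Phi(x)$. The vector $y_k-\alpha\Delta y_k$ is nonnegative. By (5), the convex function $f+\langle y_k-\alpha\Delta y_k,\Phi\rangle$ has the subgradient $-\Delta x_k+(1-\alpha)\Delta e_k$ at $x_k$. Together with (6), this gives

$$
\begin{aligned}
f(x_k)-f(x)+\langle y_k,\hat u_k\rangle&\le\alpha\langle\Delta y_k,\hat u_k\rangle+\langle-\Delta x_k+(1-\alpha)\Delta e_k,\hat x_k\rangle,\\
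g(y_k)-g(y)-\langle u_k,\hat y_k\rangle&\le\langle-\Delta y_k+\alpha\Delta u_k+\alpha B_k+\beta J_ke_{k-1},\hat y_k\rangle .
\end{aligned}
$$

Define

$$
\Psi_k=\tfrac12\|\hat x_k\|^2+\tfrac12\|\hat y_k\|^2-\alpha\langle\hat u_k,\hat y_k\rangle-(1-\alpha)\langle e_k,\hat x_k\rangle,
$$

so that $|\Psi_k|\le C\Lambda$. Adding the two inequalities, we obtain

$$
\begin{aligned}
\mathcal L(x_k,y)-\mathcal L(x,y_k)\le{}&-\Delta\Psi_k-\tfrac12\|\Delta x_k\|^2-\tfrac12\|\Delta y_k\|^2\\
&+\alpha\langle\Delta u_k,\Delta y_k\rangle-(1-\alpha)\langle e_{k-1},\Delta x_k\rangle\\
&+\alpha\langle B_k,\hat y_k\rangle+\beta\langle J_k^T\hat y_k,e_{k-1}\rangle .
\end{aligned}
$$

The second line sums to at most $\ell S_t/2$. Since $y\ge0$ and $0\le B_k\le D_k$,

$$
\langle B_k,\hat y_k\rangle\le\langle y_k,D_k\rangle\le\langle y_{k-1},D_k\rangle+2\ell\|\Delta x_k\|\|\Delta y_k\| .
$$

Summing (7) gives $\sum_{k=2}^t\langle y_{k-1},D_k\rangle\le\frac12\|\Delta x_1\|^2+\frac32\ell S_t$, and $\langle y_0,D_1\rangle\le C\Lambda$. Hence the second line and the terms $\alpha\langle B_k,\hat y_k\rangle$ contribute at most $C\Lambda+3\ell S_t$. Since $3\ell\le1/4$, (10) follows. ∎

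**Theorem 1.** *If $rs\ge144L^2$, then for every $H\le\infty$ and $t\ge1$,*

$$
\operatorname{Gap}(\bar\eta_t)\le\frac{C\Lambda}{t}+\frac{4\beta^2L^4R_w^2}{r^2s}.
$$

*Proof.* We have

$$
\beta\mathcal R_t\le2\beta\ell^2R\sqrt{tS_t}\le\tfrac14S_t+4\beta^2\ell^4R^2t .
$$

Insert this in (10), apply Jensen's inequality, and use (4). ∎

### 3.2. Lipschitz Jacobian

To remove the constant term in Theorem 1, we must bound the variation of $J_k$. Convexity controls this variation only through $\langle y_{k-1},D_k\rangle$, which gives little information about constraints with small multipliers. However, a nonnegative multiplier cannot move quickly near zero unless it has large second differences. Lemma 2 makes this precise and leads to the following estimate.

**Lemma 4.** *There is an absolute $c>0$ with the following property. Let $\ell,\varepsilon\le c$, $t\ge4$ and $\chi_k=\max\{0,\min\{k-3,\,t+1-k\}\}$. Then*

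$$
\sum_{k=4}^t\chi_k\big(\|\Delta^2x_k\|^2+\|\Delta^2y_k\|^2+\langle y_{k-1},D_k\rangle\big)\le CS_t. \tag{11}
$$

*Proof.* **Step 1: smoothing the multipliers.** Write $S=S_t$. Within this proof, replace $(x_k,y_k,q_k)$ by $(x_1,y_1,q_1)$ for $k<1$ and by $(x_t,y_t,q_t)$ for $k>t$. Define $u_k,J_k,e_k,A_k,D_k$ from the extended sequences.

Then $q_k\in\partial g(y_k)$ for all $k\in\mathbb Z$. Formula (6) remains valid for $3\le k\le t$, and (7) remains valid for $4\le k\le t$, which is the support of $\chi$. The original formula (6) gives $\sum_k\|\Delta q_k\|^2\le CS$.

Define

$$
Y_k=\frac15\sum_{j\in\mathbb Z}\Big(\frac23\Big)^{|j|}y_{k+j},\qquad Y'_k=\Delta Y_k,\qquad Y''_k=\Delta^2Y_k .
$$

The weights sum to one, so $\|Y_k\|\le R$ and $\sum_k\|Y'_k\|^2\le S$. Direct computation with the weights shows that

$$
Y_{k\pm1}\le\tfrac32Y_k,\qquad Y'_k\le\tfrac13Y_k,\qquad y_{k-1}\le\tfrac{15}2Y_k,\qquad y_k=Y_k-6Y''_{k+1}. \tag{12}
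$$

Put

$$
\xi_k=(\Delta J_k)^TY'_k,\qquad \lambda_k=\|Y''_{k-1}\|+\|Y''_k\|+\|Y''_{k+1}\|,\qquad N_k=Y_k-y_{k-1}=Y'_k+6Y''_k .
$$

Then

$$
e_{k-1}=J_{k-1}^T(Y'_k-\Delta N_k),\qquad\|\Delta N_k\|\le7\lambda_k,\qquad\|\xi_k\|^2\le2\ell\|Y'_k\|\|\xi_k\|. \tag{13}
$$

For real sequences, write $a_k\simeq b_k$ if $|\sum_k\chi_k(a_k-b_k)|\le CS$. Since $|\Delta\chi_k|\le1$,

$$
\Big|\sum_k\chi_k(a_{k+j}-a_k)\Big|\le|j|\sum_k|a_k|. \tag{14}
$$

Consequently, a bounded index shift preserves $\simeq$ for the inner product of two sequences whose squared norms sum to $O(S)$. Every shift below is applied to such an inner product.

**Step 2: monotonicity over all lags.** Monotonicity of $\partial g$ gives

$$
0\le\sum_{j\ge1}\Big(\frac23\Big)^j\langle q_k-q_{k-j},y_k-y_{k-j}\rangle=\sum_{j\ge1}\Big(\frac23\Big)^j\sum_{a,b=0}^{j-1}\langle\Delta q_{k-a},\Delta y_{k-b}\rangle .
$$

Shift each product by $a$. By (14), the total error in the $\chi$-weighted sum is at most $CS\sum_jj^3(2/3)^j\le CS$. Since $\sum_{j>|i|}(j-|i|)(2/3)^j=6(2/3)^{|i|}$, the right side is $\simeq30\langle\Delta q_k,Y'_k\rangle$.

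Thus $-\sum_k\chi_k\langle\Delta q_k,Y'_k\rangle\le CS$. Substituting (6) and adding the weighted sum of (7), we obtain

$$
\sum_k\chi_k(T_k^1+T_k^2+T_k^3)\le CS, \tag{15}
$$

where

$$
\begin{aligned}
T^1_k&=\langle\Delta^2x_k,\Delta x_k\rangle+\langle\Delta^2y_k,Y'_k\rangle,\\
T^2_k&=\langle y_{k-1},D_k\rangle+\langle e_{k-1}+(1-\alpha)\Delta e_{k-1},\Delta x_k\rangle-\langle Y'_k,\Delta u_k+\alpha\Delta(J_k\Delta x_k)\rangle,\\
T^3_k&=-\beta\langle Y'_k,\Delta(J_ke_{k-1})\rangle .
\end{aligned}
$$

**Step 3: the three terms.** By (12), $\Delta^2y_k=Y''_k-6(\Delta Y''_{k+1}-\Delta Y''_k)$. One shift gives

$$
\langle\Delta^2y_k,Y'_k\rangle\simeq\langle Y''_k,Y'_k\rangle+6\langle\Delta Y''_k,Y''_k\rangle .
$$

The identity $2\langle\Delta a_k,a_k\rangle=\Delta\|a_k\|^2+\|\Delta a_k\|^2$ then yields

$$
T^1_k\simeq\tfrac12\|\Delta^2x_k\|^2+\tfrac12\|Y''_k\|^2+3\|\Delta Y''_k\|^2. \tag{16}
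$$

For $T_k^2$, use (13) and the identities

$$
y_{k-1}=Y_k-N_k,\qquad\Delta u_k=J_{k-1}\Delta x_k+A_k,\qquad\Delta(J_k\Delta x_k)=D_k+J_{k-1}\Delta^2x_k .
$$

With $P_k=\langle Y_k-\alpha Y'_k,D_k\rangle-\langle Y'_k,A_k\rangle$, they give

$$
\begin{aligned}
T^2_k&=P_k-\big\langle\Delta\big(J_k^TN_k-(1-\alpha)e_{k-1}\big),\Delta x_k\big\rangle-\alpha\langle J_{k-1}^TY'_k,\Delta^2x_k\rangle\\
&\simeq P_k+\langle\varrho_k,\Delta^2x_{k+1}\rangle,
\end{aligned}\tag{17}
$$

where

$$
\begin{aligned}
\varrho_k&=J_k^T(N_k-\alpha Y'_{k+1})-(1-\alpha)e_{k-1}\\
&=(1-\alpha)\xi_k+J_k^T(6Y''_k-\alpha Y''_{k+1})+(1-\alpha)J_{k-1}^T\Delta N_k .
\end{aligned}
$$

Since $Y'_k\le Y_k/3$ and $0\le A_k\le D_k$, we have $P_k\ge\frac13\langle Y_k,D_k\rangle$. Set

$$
Q_k=\ell^2\lambda_k^2+\ell\|Y'_k\|\|\xi_k\| .
$$

By (13), $\|\varrho_k\|^2\le CQ_k$. Hence the last line of (17) is at least

$$
\tfrac13\langle Y_k,D_k\rangle-\tfrac14\|\Delta^2x_{k+1}\|^2-CQ_k. \tag{18}
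$$

For $T_k^3$, put $E_k=J_{k-1}^TY'_k$. Then $E_{k+1}=E_k+\xi_k+J_k^TY''_{k+1}$, so

$$
2\langle J_k^TY''_{k+1},E_k\rangle=\|E_{k+1}\|^2-\|E_k\|^2-2\langle E_k,\xi_k\rangle-\|\xi_k+J_k^TY''_{k+1}\|^2 .
$$

Also $\|e_{k-1}-E_k\|\le7\ell\lambda_k$ and $\|E_{k+1}\|^2\simeq\|E_k\|^2$. Therefore

$$
T^3_k\simeq\beta\langle J_k^TY''_{k+1},e_{k-1}\rangle\simeq O(Q_k). \tag{19}
$$

**Step 4: absorbing the error.** Let

$$
I=\sum_k\chi_k\big(\|\Delta^2x_k\|^2+\|Y''_k\|^2+\langle Y_k,D_k\rangle\big).
$$

Relations (15)–(19) give $I\le CS+C\sum_k\chi_kQ_k$.

Let $F_k=\|(Y'_k)^2/Y_k\|$. By the Cauchy–Schwarz inequality and (8),

$$
\|Y'_k\|^2\le RF_k,\qquad\|\xi_k\|^2\le hF_k\langle Y_k,D_k\rangle .
$$

It follows that

$$
\ell\|Y'_k\|\|\xi_k\|\le\varepsilon F_k\langle Y_k,D_k\rangle^{1/2}\le\tfrac\varepsilon2\big(F_k^2+\langle Y_k,D_k\rangle\big).
$$

Lemma 2 and (14) now give $\sum_k\chi_kQ_k\le C(\ell^2+\varepsilon)(I+S)$. For small $c$, we conclude that $I\le CS$. Finally, $\|\Delta^2y_k\|\le C\lambda_k$ and $y_{k-1}\le\frac{15}2Y_k$, which proves (11). ∎

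**Theorem 2.** *There is an absolute constant $C_0$ such that, if*

$$
rs\ge C_0L^2\qquad\text{and}\qquad r^2s\ge C_0L^2HR_w, \tag{20}
$$

*then for all $t\ge2$,*

$$
\operatorname{Gap}(\bar\eta_t)\le\frac{C\Lambda}{t}\Big(1+\frac{\beta^2L^2HR_w}{r^2s}\log t\Big). \tag{21}
$$

*Moreover, $\operatorname{Gap}(\tilde v^k,\tilde w^k)\to0$, and the distance from $(v^k,w^k)$ to the set of saddle points tends to zero.*

*Proof.* By (4), condition (20) makes $\ell$ and $\varepsilon$ as small as needed. Fix a feasible $(x,y)$. Let $(\bar x,\bar y)$ be the average of $(x_k,y_k)$ over $1\le k\le t$, and put

$$
\bar J=\nabla\Phi(\bar x),\qquad\Theta=\sum_{k=1}^t\langle y,u_k-\Phi(\bar x)\rangle\ge0 .
$$

Convexity of $f$ and $g$ gives

$$
t[\mathcal L(\bar x,y)-\mathcal L(x,\bar y)]+\Theta\le\sum_{k=1}^t[\mathcal L(x_k,y)-\mathcal L(x,y_k)]. \tag{22}
$$

To estimate $\mathcal R_t$, write

$$
J_k^T(y_k-y)=\pi_k-(J_k-\bar J)^Ty,\qquad \pi_k=J_k^Ty_k-\bar J^Ty .
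$$

Summing (9) with $x'=\bar x$ gives $\sum_{k=1}^t\|(J_k-\bar J)^Ty\|^2\le2hR\Theta$. Hence

$$
\sum_{k=2}^t|\langle(J_k-\bar J)^Ty,e_{k-1}\rangle|\le\ell\sqrt{2hR\Theta S_t}\le\Theta+\varepsilon^2S_t. \tag{23}
$$

Next, let $\gamma_k=(\Delta J_k)^Ty_{k-1}$, so that $\Delta\pi_k=e_k+\gamma_k$ for $k\ge1$. Then

$$
\langle\pi_{k+1},e_k\rangle=\langle\Delta\pi_{k+1},e_k\rangle+\tfrac12\Delta\|\pi_k\|^2+\tfrac12\|\Delta\pi_k\|^2-\langle\pi_k,\gamma_k\rangle .
$$

Both $\|\pi_k\|$ and $\|\gamma_k\|$ are at most $2\ell R$. Therefore

$$
\sum_{k=2}^t\langle\pi_k,e_{k-1}\rangle\le C\Big(\ell^2R^2+\ell^2S_t+\ell R\sum_{k=1}^t\|\gamma_k\|\Big). \tag{24}
$$

By (8), $\|\gamma_k\|^2\le hR\langle y_{k-1},D_k\rangle$. Since $\sum_{k=4}^t1/\chi_k\le C\log t$, Lemma 4 and the Cauchy–Schwarz inequality give

$$
\sum_{k=1}^t\|\gamma_k\|\le6\ell R+C\sqrt{hRS_t\log t}.
$$

Combining this with (23) and (24), we obtain

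$$
\begin{aligned}
\beta\mathcal R_t&\le\Theta+C\Lambda+C(\ell^2+\varepsilon^2)S_t+C\beta\varepsilon R\sqrt{S_t\log t}\\
&\le\Theta+\tfrac18S_t+C\Lambda(1+\beta^2\varepsilon^2\log t).
\end{aligned}
$$

The term $\Theta$ cancels when we use (10) and (22):

$$
t[\mathcal L(\bar x,y)-\mathcal L(x,\bar y)]+\tfrac18S_t\le C\Lambda(1+\beta^2\varepsilon^2\log t). \tag{25}
$$

This proves (21).

Taking a saddle point in (25) gives $S_t\le C\Lambda\log t$. Lemma 4 with $t=2k$ then shows that $z_k=(x_k,y_k)$ satisfies $\Delta^2z_k\to0$. For each fixed $j$, it follows that $z_{k+j}-z_k-j\Delta z_k\to0$. Since $(z_k)$ is bounded and $j$ is arbitrary, $\Delta z_k\to0$.

By (5) and (6), the vectors $p_k+J_k^Ty_k$ and $q_k-u_k$ tend to zero. They are subgradients of $\mathcal L(\cdot,y_k)$ at $x_k$ and of $-\mathcal L(x_k,\cdot)$ at $y_k$, respectively. Hence $\operatorname{Gap}(z_k)\to0$. The gap is lower semicontinuous, so every cluster point of $(z_k)$ is a saddle point. Compactness and $e_k\to0$ complete the proof. ∎

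## 4. WORST-CASE EXAMPLES

We now construct one family of SPPs that attains both the constant term in Theorem 1 and the threshold in Theorem 2. We then optimize over the regularization factors.

### 4.1. A Periodic Orbit

In the example, the correction step moves one primal coordinate, and the next subproblem moves it back. The extrapolation passes this displacement to the multipliers. There it sustains a rotation and keeps the multiplier of an inactive constraint away from zero.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in(0,1)$, let $L,R_w>0$, and suppose that*

$$
rs\ge\tfrac34L^2,\qquad r^2s\le c_0\beta^2L^2HR_w,\qquad R_v\ge R_w\sqrt{s/r}. \tag{26}
$$

*Then $\mathcal P(L,H,R_v,R_w)$ contains an instance with $n=4$, $m=5$ and $\|\nabla\Phi\|\equiv L$ on which the GPD-CM is periodic. Every convex combination $\bar\eta$ of its predictors satisfies*

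$$
\operatorname{Gap}(\bar\eta)\ge\frac{c_0\beta^2L^4R_w^2}{r^2s}. \tag{27}
$$

*Proof.* **Step 1: parameters.** Identify $\mathbb R^2$ with $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. Let $c_1$ be a sufficiently small absolute constant. Since $\ell^2\le4/3$, we can choose $\theta$ such that $2\pi/\theta$ is an integer and

$$
\tfrac12c_1\beta\ell^2\le\theta\le c_1\beta\ell^2 .
$$

Put

$$
\kappa=\sqrt{\theta/\beta},\qquad\omega=\theta\sqrt{1-\theta},\qquad\delta=\theta^2/3,\qquad d=1-\mathrm e^{-\mathrm i\theta}.
$$

Note that $\kappa\le\sqrt{c_1}\,\ell$ and $\theta\le\kappa^2$. Define

$$
X=-\frac{\omega(1-d)(1+(1-\alpha)d)}{d+\theta^2},\qquad U=d-\beta\omega^2d(1-d)-\omega(1+\alpha d)X. \tag{28}
$$

We have $d=\mathrm i\theta+\theta^2/2+O(\theta^3)$ and $(1-d)(1+\alpha d)(1+(1-\alpha)d)=1+O(\theta^2)$. Also

$$
\frac{\omega^2}{d+\theta^2}=-\mathrm i\theta+\Big(\frac32+\mathrm i\Big)\theta^2+O(\theta^3).
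$$

Hence, uniformly in $\alpha$,

$$
X=\mathrm i+O(\theta),\qquad U=(2+\mathrm i)\theta^2+O(\theta^3),\qquad\langle U,d\rangle=\theta^3+O(\theta^4)>0 .
$$

Define $\nu>0$ and $a,b\in\mathbb C$ by

$$
\nu=\sqrt{\langle U,d\rangle/\beta},\qquad b=\frac{U}{\beta\nu},\qquad\bar aX=b .
$$

Then

$$
\langle b,d\rangle=\nu=\theta\kappa(1+O(\theta)),\qquad|a|+|b|\le C\kappa. \tag{29}
$$

**Step 2: the instance.** Let $\epsilon_j=\sqrt{2/3}\,\mathrm e^{2\pi\mathrm ij/3}$ for $j=1,2,3$. These vectors satisfy

$$
\sum_j\epsilon_j=0,\qquad\sum_j\langle\epsilon_j,z\rangle\epsilon_j=z\quad(z\in\mathbb C). \tag{30}
$$

Let $\psi(z)=|z|^2/2$ for $|z|\le2$, and $\psi(z)=2|z|-2$ otherwise. This function is convex, and its gradient is 1-Lipschitz and bounded by 2.

For $x=(z,\tau,\tau')\in\mathbb C\times\mathbb R^2$, take $f(x)=|\tau|$, $g=0$, and

$$
\mathcal V=\{|z|\le2\}\times[-1,1]^2,\qquad\mathcal W=\{w\in\mathbb R^3_+:w_1+w_2+w_3=3\}\times[0,1]^2 .
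$$

Both sets lie in balls of radius 4. The components of $\Phi$ are the convex functions

$$
\begin{aligned}
\phi_j(x)&=\omega\langle\epsilon_j,z\rangle+\delta\,\psi(z+\tau a\epsilon_j/\delta),\qquad j=1,2,3,\\
\phi_4(x)&=\kappa\tau-\beta\kappa\nu,\\
\phi_5(x)&=\ell\tau' .
\end{aligned}
$$

The Jacobian is block diagonal. The block of $\phi_1,\dots,\phi_4$ has norm at most $C\kappa$, which is at most $\ell$ for small $c_1$. Thus $\|\nabla\Phi\|\equiv\ell$. Once $c_1$ is fixed, the Lipschitz constant of $\nabla\Phi$ is at most

$$
C\Big(\delta+\frac{|a|^2}{\delta}\Big)\le\frac{C}{\beta\theta}\le\frac{C}{\beta^2\ell^2}. \tag{31}
$$

**Step 3: the orbit.** For $k\in\mathbb Z$, put $\zeta_k=\mathrm e^{\mathrm ik\theta}$, so that $\Delta\zeta_k=d\zeta_k$. Consider the feasible points

$$
x_k=(X\zeta_k,0,0),\qquad y_k=\big((1+\langle\epsilon_j,\zeta_k\rangle)_{j=1}^3,\ 1,\ 0\big).
$$

For $j\le3$, the $j$-th row of $J_k$ is $(\omega\epsilon_j+\delta X\zeta_k,\ \langle\epsilon_j,b\zeta_k\rangle,\ 0)$. By (29) and (30),

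$$
e_k:=J_k^T\Delta y_k=(\omega d\zeta_k,\ \nu,\ 0).
$$

Here we use this formula also for $k=0$, and start the method at $v^0=x_0-(1-\alpha)e_0\in\mathcal V$ and $w^0=y_0$. The subproblems have unique solutions, so it suffices to verify (5) and (6).

The $z$-component of $p_k$ is

$$
-\zeta_k\big[(d+\theta^2)X+\omega(1-d)(1+(1-\alpha)d)\big],
$$

which vanishes by (28). Its $\tau$-component is $-\langle b,1-d\rangle-\kappa-(1-\alpha)\nu=O(\kappa)$, which lies in $[-1,1]$. Its $\tau'$-component is zero. Thus (5) holds.

For $j\le3$, apart from terms independent of $j$, the $j$-th component of $q_k$ is

$$
\big\langle\epsilon_j,\big[-d+\omega(1+\alpha d)X+\beta\omega^2d(1-d)+\beta\nu b\big]\zeta_k\big\rangle=\langle\epsilon_j,(\beta\nu b-U)\zeta_k\rangle=0 .
$$

The fourth component is $-\beta\kappa\nu+\beta\kappa\nu=0$, and the fifth is zero. Hence $q_k$ is a multiple of $(1,1,1,0,0)$, which is normal to $\mathcal W$. Thus (6) holds, and the orbit is periodic.

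**Step 4: the gap.** Let $y^*=(1,1,1,0,0)$. For feasible $x$ and $w$,

$$
\mathcal L(x,y^*)\ge0,\qquad\mathcal L(0,w)=-\beta\kappa\nu\,w_4 .
$$

So $(0,y^*)$ is a saddle point. Every convex combination of the predictors has fourth multiplier equal to 1. Its gap is therefore at least

$$
\beta\kappa\nu=\theta^2(1+O(\theta))\ge c\beta^2\ell^4 .
$$

Finally, put $\lambda=R/4$ and replace $\mathcal L$ by $\lambda^2\mathcal L(\cdot/\lambda,\cdot/\lambda)$. This multiplies the sets and iterates by $\lambda$ and the gap by $\lambda^2$. It preserves $\ell$ and divides the bound (31) by $\lambda$.

By (4) and (26), $\beta^2\ell^2hR\ge1/c_0$, so the new Lipschitz constant is at most $h$ when $c_0$ is small. Both sets now lie in balls of radius $R\le\sqrt r\,R_v$. The gap is at least $c\beta^2\ell^4R^2$, which is (27) in the original variables. ∎

**Remark 1.** When $\|\nabla\Phi\|\equiv L$, the rule (3) produces the constant factors $r=L/\mu$ and $s=(1-\beta)\mu L/\sigma$. Their product exceeds $\frac34L^2$, so Theorem 3 applies to this rule whenever the other two conditions in (26) hold.

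**Remark 2.** The merit function of [1] is obtained from $\mathcal L(\bar v,w)-\mathcal L(v,\bar w)$ by linearizing $\Phi(\bar v)$ at $v$. By convexity, it is at most the gap. For the instance of Step 2, we have $\nabla\Phi(0)^Ty^*=0$, so its value with comparison point $(0,y^*)$ is $\beta\kappa\nu$. Theorems 1–3 therefore hold for that merit function too. In particular, the $O(1/t)$ estimate of [1, Theorem 2] does not extend to the rule (3) on problems with a bounded, Lipschitz Jacobian.

### 4.2. Best Attainable Rate

For $R_0>0$, define

$$
\mathcal E_t=\inf_{\substack{r,s>0\\ rs\ge3L^2/4}}\ \sup_{\mathcal P(L,H,R_0,R_0)}\frac{\operatorname{Gap}(\bar\eta_t)}{LR_0^2},\qquad K=\max\Big\{1,\frac{HR_0}{L}\Big\}.
$$

The factors may depend on $t$, on $\alpha$ and on the constants of the class.

**Theorem 4.** *For $\alpha\in(0,1)$ and $t\ge2$,*

$$
c\beta^{2/3}\min\Big\{\frac{K^{1/3}}{t},\ \frac1{t^{3/4}}\Big\}\le\mathcal E_t\le C\min\Big\{\frac{(K\log t)^{1/3}}{t},\ \frac1{t^{3/4}}\Big\}. \tag{32}
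$$

*If $H=\infty$, then for all $\alpha\in[0,1]$ and $t\ge2$,*

$$
c\Big(\frac1t+\frac{\sqrt\beta}{t^{3/4}}\Big)\le\mathcal E_t\le C\Big(\frac1t+\frac{\sqrt\beta}{t^{3/4}}\Big). \tag{33}
$$

*The lower bounds remain valid for arbitrary convex combinations of the first $t$ predictors, and for the rule (3) with any $\mu$ and $\sigma$.*

*Proof.* We use the original variables. For the upper bounds, apply Theorem 1 with $r=s=L\max\{12,\sqrt\beta\,t^{1/4}\}$. If $H<\infty$, also apply Theorem 2 with $r=s=CL(K\log t)^{1/3}$ and a large $C$.

For the lower bounds, fix $r,s$ and put $\rho=\max\{r,s\}\ge\sqrt3L/2$. We first give an instance on which large factors are slow.

- If $r\ge s$, take $\mathcal V=[0,R_0]\times\{0\}$, $\mathcal W=\{0\}$, $\Phi(v)=Lv_2$, $f(v)=\rho R_0v_1/(2t)$, $g=0$ and $v^0=(R_0,0)$.
- If $r<s$, take $\mathcal V=\{0\}$, $\mathcal W=[0,R_0]\times\{0\}$, $\Phi(v)=(0,Lv)$, $f=0$, $g(w)=\rho R_0w_1/(2t)$ and $w^0=(R_0,0)$.

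In either case, the moving coordinate decreases by $R_0/(2t)$ per iteration. It stays at least $R_0/2$ for $t$ iterations, so

$$
\operatorname{Gap}\ge\frac{\rho R_0^2}{4t}. \tag{34}
$$

If $\rho^3>c_0\beta^2L^2HR_0$, then $\rho\ge c\beta^{2/3}LK^{1/3}$, and (34) gives the lower bound in (32).

Otherwise, put $R_v=R_0$ and $R_w=R_0\min\{1,\sqrt{r/s}\}$. Then

$$
R_w\sqrt{s/r}\le R_0,\qquad\frac{r^2s}{R_w}\le\frac{\rho^3}{R_0},\qquad\frac{R_w^2}{r^2s}\ge\frac{R_0^2}{\rho^3}.
$$

Thus (26) holds, and Theorem 3 supplies a second instance, with gap at least $c_0\beta^2L^4R_0^2/\rho^3$. The larger of the two gaps is at least

$$
\Big(\frac{\rho R_0^2}{4t}\Big)^{3/4}\Big(\frac{c_0\beta^2L^4R_0^2}{\rho^3}\Big)^{1/4}=c\,\frac{\sqrt\beta\,LR_0^2}{t^{3/4}} .
$$

This proves (32). If $H=\infty$ and $\beta>0$, the second case always applies. Together with (34), which also holds for $\beta=0$, it proves (33).

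All these estimates hold for every convex combination of the first $t$ predictors. All the instances have $\|\nabla\Phi\|\equiv L$, so the rule (3) gives constant factors on them, as in Remark 1. ∎

## 5. CONCLUSION

We analyzed the GPD-CM with constant regularization factors on compact convex problems. For fixed $\alpha\in(0,1)$ and $rs\gtrsim L^2$, its convergence threshold is $r^2s\asymp L^2HR_w$. Below this threshold, the worst-case limiting gap has order $L^4R_w^2/(r^2s)$. Without a curvature bound, optimal tuning over $rs\ge3L^2/4$ gives the rate $t^{-3/4}$ for $0<\alpha<1$, whereas $\alpha=0$ and $\alpha=1$ give $1/t$. The loss is governed by $\alpha(1-\alpha)$, the same quantity that improves the step size condition of [2] for linear coupling.

We have not determined whether the logarithm in Theorem 2 is necessary. Our lower bounds also do not address time-varying factors other than the rule (3).

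## APPENDIX A

*Proof of Lemma 2.* Both sides are sums over coordinates, so we may take $m=1$. The sequence is then either identically zero or everywhere positive, and we consider the second case.

Write $Y'_k=\Delta Y_k$, $Y''_k=\Delta^2Y_k$ and $S=\sum_k(Y'_k)^2$, which we may assume finite. Put $G_k=(Y'_k)^3/Y_k$. Since $|Y'_k|\le Y_k/2$,

$$
\sum_k|G_k|\le S/2,\qquad\sum_kF_k^2\le S/4 .
$$

We have the identity

$$
\frac{(Y'_k)^4}{Y_kY_{k-1}}=-\Delta G_k+\frac{(Y'_k)^3-(Y'_{k-1})^3}{Y_{k-1}} .
$$

Using $|a^3-b^3|\le\frac32|a-b|(a^2+b^2)$ and $\frac23\le Y_k/Y_{k-1}\le\frac32$, we obtain

$$
\tfrac23F_k^2\le-\Delta G_k+|Y''_k|\big(\tfrac94F_k+\tfrac32F_{k-1}\big).
$$

Let $I_F=\sum_k\chi_kF_k^2$ and $I_Y=\sum_k\chi_k(Y''_k)^2$. Since $|\Delta\chi_k|\le1$,

$$
\Big|\sum_k\chi_k\Delta G_k\Big|\le S/2,\qquad\sum_k\chi_kF_{k-1}^2\le I_F+S/4 .
$$

The Cauchy–Schwarz inequality now gives

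$$
\tfrac23I_F\le\tfrac12S+\tfrac{15}4\sqrt{I_Y(I_F+S/4)}\le\tfrac13I_F+C(I_Y+S),
$$

which proves the lemma. ∎
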